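\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{rema}{Remark}
\newtheorem{exam}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\Sv}{S_{\rm v}}
\newcommand{\Sd}{S_{\rm v}^\dagger}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\def\QED{\hfill$\Box$}

\begin{document}

\title{Variable-Length Channel Resolvability\\ for the Worst Decomposition of a Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In variable-length channel resolvability for a mixed source, one may approximate either the output of the mixture or the output of each component. Yagi and Han proved that the two tasks need the same rate of randomness over a noiseless channel. We ask how far the choice of decomposition can raise the second rate over a noisy channel. The channel is memoryless with finite alphabets. A decomposition consists of finitely or countably many general sources, with weights independent of the blocklength. For memoryless and countably mixed memoryless sources, we determine the supremum over all decompositions at every tolerance $\delta\in[0,1)$ on the variational distance. The answer is given by a semidefinite program, in which the mutual information is minimized over inputs that preserve the output distribution and do not increase the conditional covariance of the output. For a memoryless source and $\delta=0$, two components attain the supremum. The same program gives the ordinary resolvability of a constant-composition source at $\delta=0$. Finally, we show that the two rates agree for every mixed source if and only if the vector of row entropies lies in the column space of the channel matrix.
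\end{abstract}

%===========================================
\section{Introduction}

Channel resolvability, introduced by Han and Verd\'u \cite{HV}, is the least rate of randomness with which a channel input can be generated so that its output is close to a target output. General multi-letter formulas are known for fixed-length \cite{Yagi} and variable-length \cite{YH-general} random numbers. For a memoryless source $P$ and a discrete memoryless channel $W$, the governing quantity is the linear program
\begin{align}
I_1(P):=\min\{I(P'):\ P'W=PW\}, \label{eq:I1}
\end{align}
where $I(P')$ is the mutual information across $W$ with input $P'$. This was shown by Han and Verd\'u \cite{HV-fullrank} for full-rank channels, by Watanabe and Hayashi \cite{WH} in general, and by Yagi and Han \cite{YH-DMC} in the variable-length setting. For a mixed source, Yagi and Han \cite{YH} introduced a second problem in which each component has its own encoder and its own target. They proved that its optimal rate $\Sd$ equals the ordinary rate $\Sv$ for the identity channel, and left the comparison open for other channels.

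A source can be written as a mixture in many ways. The rate $\Sv$ does not depend on this choice, but $\Sd$ may. In this paper we ask: \emph{how large can $\Sd$ be made by decomposing a given source?} We work with memoryless channels on finite alphabets. As in \cite{YH}, the components are countably many general sources with fixed weights. For a memoryless source we show that the answer is $(1-\delta)I_2(P)$, where $\delta$ is the tolerated variational distance and
\begin{align}
I_2(P):=\min\{I(P'):\ P'W=PW,\ \ W^{\sf T}{\rm diag}(P')W\succeq W^{\sf T}{\rm diag}(P)W\}. \label{eq:I2}
\end{align}
Here $\succeq$ is the positive semidefinite order. The value $I_2(P)$ can lie strictly between $I_1(P)$ and $I(P)$, and the formula extends to mixed memoryless sources. For a memoryless source and $\delta=0$ two components suffice, so a one-bit label can increase the required randomness by an amount linear in the blocklength. At $\delta=0$, $I_2(P)$ is also the ordinary resolvability of a constant-composition source with limiting composition $P$. We then settle the comparison left open in \cite{YH} for all discrete memoryless channels: $\Sd=\Sv$ holds for every mixed source exactly when the linear system $\sum_yW(y|x)f(y)=H(W(\cdot|x))$, $x\in\cX$, has a solution $f$.

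The main step is to show that the output of \emph{every} distribution bounded by a constant multiple of $P^n$ can be approximated with words of type close to $P'$, using only the two moment conditions in \eqref{eq:I2} and a support condition. We combine the minimax theorem with a one-sided form of the Lindeberg argument behind the invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite{MOO,Mossel}. That principle has been applied to non-interactive simulation in \cite{GKS,DMN}. We are not aware of an earlier use of it, or of the program \eqref{eq:I2}, in resolvability.

%===========================================
\section{Problem of Componentwise Channel Resolvability}

This section fixes the notation and recalls the two problems of \cite{YH}.

The alphabets $\cX$ and $\cY$ are finite, $W$ is a stochastic matrix from $\cX$ to $\cY$, and $W^n$ is its memoryless extension. Logarithms are natural. Distributions are row vectors and functions are column vectors. Thus $PW$ is an output distribution, $W\phi(x)=\sum_yW(y|x)\phi(y)$, and $P\psi$ or $P[\psi]$ is an expectation. We put $h(x):=H(W(\cdot|x))$, so that $I(P)=H(PW)-Ph$. The type of a word $\bx$ is $\hat P_{\bx}$. The $\ell_1$-norm is $\|\cdot\|$, and $d(\mu,\nu):=\frac12\|\mu-\nu\|$. We write $\gamma_n:=n^{-1/4}$. All $o(1)$ terms are deterministic.

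A general source $\bX=\{X^n\}_{n\ge1}$ is an arbitrary sequence of random words $X^n\in\cX^n$. A \emph{decomposition} of $\bX$ is a finite or countable family $\{(\bX_i,\alpha_i)\}$ of general sources and weights $\alpha_i>0$, with the weights independent of $n$, such that
\begin{align}
P_{X^n}=\sum_i\alpha_iP_{X_i^n}\qquad(\forall n).
\end{align}
A source together with a decomposition is called a \emph{mixed source}. A \emph{variable-length uniform random number} is a $K$-ary string that is uniform given its length. Its \emph{cost} is $\log K$ times its expected length.

\begin{defin}[\cite{YH}]
Let $\delta\in[0,1)$. Suppose that each $V_i^n\in\cX^n$ is a function of a variable-length uniform random number of cost $c_{i,n}$, and put
\begin{align}
\delta_n:=\sum_i\alpha_i\,d(P_{X_i^n}W^n,P_{V_i^n}W^n). \label{eq:deltan}
\end{align}
The infimum of $\limsup_n\frac1n\sum_i\alpha_ic_{i,n}$ subject to $\limsup_n\delta_n\le\delta$ is denoted by $\Sd(\delta|\{\bX_i\},W)$. Its value for the decomposition with one component is denoted by $\Sv(\delta|\bX,W)$. \QED
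\end{defin}

\begin{theo}[{\cite[Theorem 2]{YH}}]\label{th:YH}
For every mixed source and $\delta\in[0,1)$,
\begin{align}
\Sd(\delta|\{\bX_i\},W)=\lim_{\gamma\downarrow0}\limsup_{n\to\infty}\frac1n\inf\sum_i\alpha_iH(V_i^n),
\end{align}
where the infimum is over all inputs $\{V_i^n\}$ for which \eqref{eq:deltan} is at most $\delta+\gamma$. \QED
\end{theo}

We call a sequence of inputs $\{V_i^n\}$ \emph{$\delta$-admissible} if $\limsup_n\delta_n\le\delta$. By a diagonal choice of $\gamma$, $\Sd$ is the infimum of $\limsup_n\frac1n\sum_i\alpha_iH(V_i^n)$ over such sequences. We also have \cite[Remark 1]{YH}
\begin{align}
\Sv(\delta|\bX,W)\le\Sd(\delta|\{\bX_i\},W). \label{eq:order}
\end{align}
Indeed, mix $V_1^n,\dots,V_m^n$ and replace the other inputs by a fixed word. This adds at most $\log(m+1)$ to the entropy and at most $\sum_{i>m}\alpha_i$ to the distance.

\begin{rema}\label{rem:label}
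A decomposition amounts to a \emph{label} $T$ with law $\{\alpha_i\}$, jointly distributed with $X^n$ for each $n$. Then \eqref{eq:deltan} is the distance seen by an observer of both the label and the output. To construct a finite decomposition, it suffices to give labels in a fixed finite set whose laws converge. By maximal coupling, such labels can be altered on an event of probability $o(1)$ so as to have exactly the limiting law. \QED
\end{rema}

%===========================================
\section{Resolvability for the Worst Decomposition}

\subsection{Definitions}

For $\phi:\cY\to\mathbb R$, define the conditional variance
\begin{align}
\sigma_P^2(\phi):=\sum_xP(x)\Var_{W(\cdot|x)}(\phi)=PW[\phi^2]-P[(W\phi)^2].
\end{align}
Let $\mathcal F(P)$ be the feasible set of \eqref{eq:I2}. It consists of the distributions $P'$ with $P'W=PW$ and
\begin{align}
P'[(W\phi)^2]\ge P[(W\phi)^2],\quad\text{equivalently}\quad\sigma_{P'}^2(\phi)\le\sigma_P^2(\phi),\qquad(\forall\phi). \label{eq:feas}
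\end{align}
The function $I$ is affine on $\mathcal F(P)$, so \eqref{eq:I2} is a semidefinite program. Clearly $I_1(P)\le I_2(P)\le I(P)$.

For a nonnegative integrable random variable $\Lambda$, let
\begin{align}
\E_\delta[\Lambda]:=\min\{\E[\xi\Lambda]:\ 0\le\xi\le1,\ \E\xi\ge1-\delta\},
\end{align}
where $\xi$ ranges over random variables. This is the integral of the quantile function of $\Lambda$ over $[0,1-\delta]$, and the minimum is attained by a function of $\Lambda$. If $\Lambda\le c$, then
\begin{align}
0\le\xi\le1,\quad\E\xi\ge1-\delta-\varepsilon\quad\Longrightarrow\quad\E[\xi\Lambda]\ge\E_\delta[\Lambda]-c\varepsilon. \label{eq:lip}
\end{align}

\subsection{Theorems}

By \eqref{eq:order}, the least value of $\Sd$ over the decompositions of a source is $\Sv$. Our main theorem gives the other extreme.

\begin{theo}\label{th:main}
Let $P_{X^n}=\sum_j\beta_jP_j^n$ be a finite or countable mixture of memoryless sources, and let $J$ have law $\{\beta_j\}$. For every $\delta\in[0,1)$,
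\begin{align}
\sup\ \Sd(\delta|\{\bX_i\},W)=\E_\delta[I_2(P_J)],
\end{align}
where the supremum is over all decompositions of $\bX$. Finite decompositions give the same supremum. In particular, for a memoryless source $P$ the supremum is $(1-\delta)I_2(P)$.
\end{theo}
(Proof)~~See Sect.~\ref{sec:main}. \QED

\begin{theo}\label{th:zero}
Let $P$ be a distribution on $\cX$.
\begin{enumerate}
\item[(a)] The memoryless source $P$ has a decomposition into two components with
\begin{align}
\Sd(0|\{\bX_1,\bX_2\},W)=\Sv(0|\bX_1,W)=\Sv(0|\bX_2,W)=I_2(P).
\end{align}
\item[(b)] If $X^n$ is uniform on the words of type $P^{(n)}$ and $P^{(n)}\to P$, then $\Sv(0|\bX,W)=I_2(P)$. The fixed-length resolvability of this source under vanishing variational distance is also $I_2(P)$.
\end{enumerate}
\end{theo}
(Proof)~~See Sect.~\ref{sec:zero}. \QED

\begin{exam}
Let $\cX=\{0,\frac14,\frac12,\frac34,1\}$, $\cY=\{0,1\}$, $W(1|x)=x$ and $P=(\frac18,0,\frac34,0,\frac18)$. Then $P'\in\mathcal F(P)$ if and only if $P'$ has mean $\frac12$ and variance at least $\frac1{16}$. Measured in bits, $I(P')=\sum_xP'(x)(1-h_2(x))$ on this set, where $h_2$ is the binary entropy function. The ratio $(1-h_2(x))/(x-\frac12)^2$ is $4$ at $x=0,1$ and about $3.02$ at $x=\frac14,\frac34$. Hence the uniform distribution on $\{\frac14,\frac34\}$ is optimal, and
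\begin{align}
I_1(P)=0,\qquad I_2(P)=1-h_2(\tfrac14)\approx0.189,\qquad I(P)=0.25.
\end{align}
The output of this source can be produced with no randomness at the input. Its worst two-component decomposition needs about $0.189$ bits per letter at $\delta=0$, and no decomposition needs more. \QED
\end{exam}

\begin{rema}
For the identity channel $I_2(P)=H(P)$, and $\E_\delta[I_2(P_J)]$ is the expression in \cite[Theorem 4]{YH}. In general, \eqref{eq:feas} says that the backward channel of $P'$ dominates that of $P$ in $\chi^2$-divergence from the single reference distribution $PW$. Domination at every reference distribution is the less noisy order, by a theorem of Makur and Polyanskiy \cite{MP}. \QED
\end{rema}

%===========================================
\section{Proof of Theorems \ref{th:main} and \ref{th:zero}}

\subsection{Lemmas}

The first two lemmas are versions of standard resolvability bounds (cf.\ \cite{HV,Hayashi,WH,Yagi}). We say that distributions $\nu_n$ on $\cX^n$ have \emph{limiting type} $P'$ if $\max_{\bx\in\supp\nu_n}\|\hat P_{\bx}-P'\|\to0$.

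\begin{lem}\label{lem:cover}
(a) Let $V^n$ be an input with output $Z^n$, let $Q_n$ be a distribution on $\cY^n$, and let $\tau>0$. For each integer $N\ge1$ there is a distribution $\lambda$, uniform on a list of $N$ words with repetitions allowed, such that
\begin{align}
d(P_{Z^n},\lambda W^n)\le\Pr\{W^n(Z^n|V^n)>\tau Q_n(Z^n)\}+\tfrac12\sqrt{\tau/N}. \label{eq:cover}
\end{align}
(b) If $\{\nu_n\}$ has limiting type $P'$ and $R>I(P')$, there are $\lambda_n$, uniform on lists of at most $e^{nR}$ words, with $d(\nu_nW^n,\lambda_nW^n)\to0$.
\end{lem}
(\emph{Proof})~~Draw the words independently from $P_{V^n}$, and split $W^n(\by|\bv)$ according to whether it exceeds $\tau Q_n(\by)$. The large part contributes at most the first term of \eqref{eq:cover} to the expected distance. The list average of the small part has variance at most $\tau Q_n(\by)P_{Z^n}(\by)/N$ at $\by$. The Cauchy--Schwarz inequality gives the second term.

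For (b), choose a strictly positive distribution $\tilde Q$ with
\[
r:=\sum_xP'(x)D(W(\cdot|x)\|\tilde Q)=I(P')+D(P'W\|\tilde Q)<R.
\]
Use (a) with $Q_n=\tilde Q^n$, $\tau=e^{n(r+R)/2}$ and $N=\lfloor e^{nR}\rfloor$, and apply Chebyshev's inequality given the input word. \QED

\begin{lem}\label{lem:conv}
Consider a mixed source with label $T$, input $X^n$ and output $Y^n$, and let $\{V_i^n\}$ be $\delta$-admissible. The probability space can be extended by a pair $(V^n,Z^n)$ whose law given $T=i$ is $P_{V_i^n}(\bv)W^n(\by|\bv)$, in such a way that the following holds. Put
\[
\Lambda_n:=-\tfrac1n\log P_{V^n|T}(V^n|T)\ge0,\qquad\text{so that}\qquad\E\Lambda_n=\tfrac1n\textstyle\sum_i\alpha_iH(V_i^n).
\]
There are events $E_n$ with $\liminf_n\Pr E_n\ge1-\delta$ on which $Z^n=Y^n$ and
\begin{align}
&\|\hat P_{V^n}W-\hat P_{Y^n}\|\le\gamma_n,\qquad\|\hat P_{X^n}W-\hat P_{Y^n}\|\le\gamma_n, \label{eq:types}\\
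&\Lambda_n\ge-\tfrac1n\log P_{Y^n}(Y^n)-\hat P_{V^n}h-2\gamma_n. \label{eq:self}
\end{align}
If, in addition,
\begin{align}
P_{Y^n}(\by)\le e^{-n(H(\hat P_{\by})-o(1))}\quad\text{uniformly in }\by, \label{eq:flat}
\end{align}
then $\Lambda_n\ge I(\hat P_{V^n})-o(1)$ on $E_n$.
\end{lem}
(\emph{Proof})~~Given $T$, couple $Z^n$ maximally with $Y^n$, and then draw $V^n$ from its conditional law given $(T,Z^n)$. Thus $\Pr\{Z^n\ne Y^n\}=\delta_n$. By Chebyshev's inequality, \eqref{eq:types} and
\[
\tfrac1n\log W^n(Z^n|V^n)\ge-\hat P_{V^n}h-\gamma_n
\]
hold with probability $1-o(1)$. The ratio $P_{Z^n|T}(Y^n|T)/P_{Y^n|T}(Y^n|T)$ has mean at most one, and $P_{Y^n|T}(\cdot|T)\le P_{Y^n}/\alpha_T$. Since the law of $\alpha_T$ does not depend on $n$, Markov's inequality gives
\[
P_{Z^n|T}(Y^n|T)\le e^{n\gamma_n}P_{Y^n}(Y^n)
\]
with probability $1-o(1)$. Let $E_n$ be the intersection of these events with $\{Z^n=Y^n\}$. Then \eqref{eq:self} follows from $P_{V^n|T}(V^n|T)W^n(Z^n|V^n)\le P_{Z^n|T}(Z^n|T)$. The last assertion follows from \eqref{eq:types}, \eqref{eq:self} and the uniform continuity of entropy. \QED

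\medskip
Since $Q^n(\by)\le e^{-nH(\hat P_{\by})}$ for every $Q$, condition \eqref{eq:flat} holds whenever $P_{X^n}$ is at most $e^{o(n)}$ times a mixture of memoryless distributions. This covers all the sources in Theorems \ref{th:main} and \ref{th:zero}.

\begin{lem}\label{lem:compact}
For every $P$ and $\varepsilon>0$ there are $\eta\in(0,1)$ and a finite set $\mathcal G$ of functions $\cY\to[0,1]$ such that
\begin{align}
\|P'W-PW\|\le\eta,\qquad\sigma_{P'}^2(\phi)\le\sigma_P^2(\phi)+5\eta\quad(\forall\phi\in\mathcal G) \label{eq:relaxed}
\end{align}
imply $I(P')>I_2(P)-\varepsilon$.
\end{lem}
(\emph{Proof})~~For each $(\eta,\mathcal G)$, the distributions $P'$ that satisfy \eqref{eq:relaxed} and $I(P')\le I_2(P)-\varepsilon$ form a compact set. By \eqref{eq:feas} these sets have empty intersection, so finitely many of them already do. Take the least of their $\eta$'s and the union of their $\mathcal G$'s. \QED

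\medskip
Let $\mathcal F^+(P):=\{P'\in\mathcal F(P):\supp P\subseteq\supp P'\}$. Since $\mathcal F(P)$ is convex and contains $P$,
\begin{align}
\inf\{I(P'):P'\in\mathcal F^+(P)\}=I_2(P). \label{eq:plus}
\end{align}
The direct parts rest on the next lemma.

\begin{lem}[Replacement]\label{lem:replace}
Let $P'\in\mathcal F^+(P)$ and $C_n:=\{\bx:\|\hat P_{\bx}-P'\|\le\gamma_n\}$. There are $\varepsilon_n\to0$ with the following property. For all large $n$ and every measure $0\le\mu\le P^n$, of total mass $m$, some distribution $\nu$ on $C_n$ satisfies
\begin{align}
\|\mu W^n-m\,\nu W^n\|\le2\varepsilon_n. \label{eq:replace}
\end{align}
\end{lem}

\subsection{Proof of Lemma \ref{lem:replace}}\label{sec:replace}

\emph{1) Classes:}~~We first separate the common part of the input and the output, in the sense of \cite{GK,Wit}. Put $Q=PW$. Call $y,y'\in\supp Q$ \emph{adjacent} if $W(y|x)W(y'|x)>0$ for some $x\in\supp P$. Call the connected components $\cY_k$ of this graph \emph{classes}. For the indicator $\phi$ of $\cY_k$, \eqref{eq:feas} gives
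\[
P'[(W\phi)^2]\ge P[(W\phi)^2]=Q(\cY_k)=P'[W\phi].
\]
Hence $W\phi\in\{0,1\}$ on $\supp P'$. So the outputs of each $x\in\supp P'$ lie in a single class, which we call the class of $x$. Class $k$ has probability $Q(\cY_k)$ under both $P$ and $P'$.

Let $P_{(k)}$, $P'_{(k)}$ and $Q_{(k)}$ be the conditional distributions given class $k$. Then $P_{(k)}W=P'_{(k)}W=Q_{(k)}$. Applying \eqref{eq:feas} to functions supported on $\cY_k$ shows that $P'_{(k)}\in\mathcal F^+(P_{(k)})$.

If $\sigma^2_{P'_{(k)}}(\psi)=0$, then $\psi$ takes equal values on adjacent letters of $\cY_k$, because $\supp P\subseteq\supp P'$. It is then constant on $\cY_k$. By compactness, there is therefore $\rho\in(0,1)$ such that, for all $k$,
\begin{align}
Q_{(k)}\psi=0\quad\Longrightarrow\quad P_{(k)}[(W\psi)^2]\le P'_{(k)}[(W\psi)^2]\le\rho^2Q_{(k)}[\psi^2]. \label{eq:rho}
\end{align}

\emph{2) Truncation:}~~Fix $\phi:\cY^n\to[0,1]$ and put $F=W^n\phi$. Fix also an integer $\ell\ge1$ and a class sequence $(k_1,\dots,k_n)$. Let $\phi=\sum_{A\subseteq\{1,\dots,n\}}\phi_A$ be the Hoeffding decomposition under $\prod_tQ_{(k_t)}$. Thus $\phi_A$ depends only on the coordinates in $A$, has mean zero in each of them, and $\sum_A\|\phi_A\|_2^2\le1$. Put $F_A=W^n\phi_A$ on $\prod_t\supp P'_{(k_t)}$.

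Call $\pi=\prod_t\pi_t$ a \emph{hybrid} if each $\pi_t$ is $P_{(k_t)}$ or $P'_{(k_t)}$. Since $\pi_tW=Q_{(k_t)}$, the expansion $F=\sum_AF_A$ is the Hoeffding decomposition of $F$ under every hybrid. Norms of operators between Hilbert spaces multiply under tensor products, so \eqref{eq:rho} gives $\|F_A\|_{L^2(\pi)}\le\rho^{|A|}\|\phi_A\|_2$. Define
\[
F^{\le}:=\sum_{|A|\le\ell}F_A,\qquad\Delta_t:=\sum_{|A|\le\ell,\ A\ni t}F_A,\qquad w_t:=\sum_{|A|\le\ell,\ A\ni t}\|\phi_A\|_2^2 .
\]
Then $\sum_tw_t\le\ell$.

We use hypercontractivity in the following form \cite[Theorem 10.21]{OD}. On a product of finite probability spaces whose atoms have mass at least $p$, a function $g$ with Hoeffding components only on sets of size at most $\ell$ satisfies $\|g\|_3\le(\sqrt2\,p^{-1/6})^\ell\|g\|_2$. Together with orthogonality, this gives, for every hybrid,
\begin{align}
\E_\pi|F-F^\le|\le\rho^\ell,\qquad\E_\pi|\Delta_t|^3\le c_\ell\,w_t^{3/2}, \label{eq:hyper}
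\end{align}
where $c_\ell$ depends only on $\ell,P,P'$ and $W$.

\emph{3) Replacement of coordinates:}~~Let $\tau_\phi:=\max_{C_n}F$. For $\eta>0$ define
\[
\Psi(u):=\eta\log\big(1+e^{(u-\tau_\phi)/\eta}\big).
\]
This function is convex and $1$-Lipschitz. It satisfies $|\Psi'''|\le\eta^{-2}$ and $(u-\tau_\phi)_+\le\Psi(u)\le(u-\tau_\phi)_++\eta$.

Let $B:=\{t:w_t>n^{-1/2}\}$, so that $|B|\le\ell\sqrt n$. Start from the hybrid $\prod_tP_{(k_t)}$, and change the factors with $t\notin B$ to $P'_{(k_t)}$ one at a time. Consider the change at $t$, and condition on all other coordinates. Then $F^\le=a+\Delta_t$, where $a$ does not depend on $x_t$ and $\Delta_t=W\psi(x_t)$ for some $\psi$ with $Q_{(k_t)}\psi=0$. Expand $\Psi(a+\Delta_t)$ about $a$. The linear term has mean zero before and after the change. The mean of the quadratic term does not decrease, by \eqref{eq:rho} and $\Psi''(a)\ge0$. Averaging the two remainders with \eqref{eq:hyper}, we see that $\E\Psi(F^\le)$ decreases by at most $c_\ell\eta^{-2}w_t^{3/2}$. The total decrease is at most $c_\ell\eta^{-2}\ell n^{-1/4}$.

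Now draw the classes independently with probabilities $Q(\cY_k)$. The initial hybrid yields $X^n\sim P^n$. The final hybrid yields a word $\tilde X^n$ which can be coupled with a word of law $(P')^n$ so that they differ in at most $\ell\sqrt n$ places. Hence $\Pr\{\tilde X^n\notin C_n\}\to0$ uniformly in $\phi$. Moreover,
\begin{align*}
\E(F(X^n)-\tau_\phi)_+&\le\E\Psi(F(\tilde X^n))+2\rho^\ell+c_\ell\eta^{-2}\ell n^{-1/4}\\
&\le\Pr\{\tilde X^n\notin C_n\}+\eta+2\rho^\ell+c_\ell\eta^{-2}\ell n^{-1/4}.
\end{align*}
Letting $n\to\infty$, and then $\ell\to\infty$ and $\eta\downarrow0$, we obtain
\begin{align}
\varepsilon_n:=\sup_{\phi:\cY^n\to[0,1]}P^n[(W^n\phi-\tau_\phi)_+]\longrightarrow0.
\end{align}

\emph{4) Minimax:}~~Since $\mu\le P^n$, every $\phi:\cY^n\to[0,1]$ satisfies $\mu W^n\phi\le m\tau_\phi+\varepsilon_n$. In other words,
\[
\max_\phi\min_\nu\ (\mu W^n-m\,\nu W^n)\phi\le\varepsilon_n,
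\]
where $\nu$ ranges over the distributions on $C_n$. By the minimax theorem, one $\nu$ works for all $\phi$. The two measures have equal mass, so the maximum over $\phi$ is half their $\ell_1$-distance. This proves \eqref{eq:replace}. \QED

\subsection{Proof of Theorem \ref{th:main}}\label{sec:main}

We may assume that all $\beta_j$ are positive.

\emph{1) Converse Part:}~~We construct a label from which an observer can estimate the conditional variances of the output. Fix $\varepsilon>0$ and choose $m$ with $\Pr\{J>m\}\le\varepsilon$. Choose $\eta$ and $\mathcal G$ as in Lemma \ref{lem:compact}, simultaneously for $P_1,\dots,P_m$. Choose an integer $b\ge8|\mathcal G|/(\varepsilon\eta^2)$.

For $n\ge b$, split the coordinates into blocks $B_1,\dots,B_b$ whose lengths differ by at most one. For $j\le m$, $\phi\in\mathcal G$ and $s\le b$, put
\[
g_s^{j,\phi}(\bx):=\sqrt{\tfrac bn}\sum_{t\in B_s}\big(W\phi(x_t)-P_jW\phi\big),\qquad
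u_s^{j,\phi}(\by):=\sqrt{\tfrac bn}\sum_{t\in B_s}\big(\phi(y_t)-P_jW\phi\big).
\]
Fix $j$, $\phi$, a vector $c\in\mathbb R^b$ and an arbitrary input word $\bv$, with output $Z^n$. Define
\[
a_s:=g_s^{j,\phi}(\bv)-c_s,\qquad a:=\frac1b\sum_sa_s^2,\qquad\Gamma:=\frac1b\sum_s\big(u_s^{j,\phi}(Z^n)-c_s\big)^2 .
\]
The variables $N_s:=u_s^{j,\phi}(Z^n)-g_s^{j,\phi}(\bv)$ are independent and centered. Since $|B_s|\le2n/b$ and $0\le\phi\le1$, they satisfy $\E N_s^2\le\frac12$ and $\E N_s^4\le2$. Thus $\Var((a_s+N_s)^2)\le8a_s^2\E N_s^2+2\E N_s^4\le4(1+a_s^2)$, and
\[
\E\Gamma=a+\sigma^2_{\hat P_{\bv}}(\phi),\qquad\Var\Gamma\le4(1+a)/b.
\]
Apply Chebyshev's inequality with deviation $a+\eta$, and note that $(a+\eta)^2\ge\eta^2(1+a)$. With probability at least $1-4/(b\eta^2)$,
\begin{align}
\sigma^2_{\hat P_{\bv}}(\phi)-\eta\ \le\ \Gamma\ \le\ \sigma^2_{\hat P_{\bv}}(\phi)+2a+\eta. \label{eq:test}
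\end{align}

Choose $L$ with $b|\mathcal G|/L^2\le\varepsilon$. Let $q:\mathbb R\to\mathbb R$ be a step function with finitely many steps, continuous at $0$, such that $|q(z)-z|\le\sqrt\eta$ for $|z|\le L$. Draw $J$ and then $X^n\sim P_J^n$. Define the label by
\[
T:=\Big(J,\ \big(q(g_s^{J,\phi}(X^n))\big)_{s\le b,\ \phi\in\mathcal G}\Big)\quad\text{if }J\le m,\qquad T:=0\quad\text{otherwise}.
\]
Given $J=j$, the variables $g_s^{j,\phi}(X^n)$ converge jointly in law to a centered Gaussian vector. Each of its coordinates is either nondegenerate or zero, so it almost surely avoids the jumps of $q$. Hence the law of $T$ converges, and Remark \ref{rem:label} yields a finite decomposition.

Let $\{V_i^n\}$ be $\delta$-admissible for this decomposition, and apply Lemma \ref{lem:conv}. For each $\phi\in\mathcal G$, read $j$ and $c$ from the label. Use \eqref{eq:test} twice: for $Y^n$ given $(T,X^n)$, and for $Z^n$ given $(T,V^n)$. Remove from $E_n$ the following events:
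\begin{enumerate}
\item[(i)] $J>m$;
\item[(ii)] one of these $2|\mathcal G|$ instances of \eqref{eq:test} fails;
\item[(iii)] $|g_s^{J,\phi}(X^n)|>L$ for some $s$ and $\phi$;
\item[(iv)] the label was altered in Remark \ref{rem:label}, or $\|\hat P_{X^n}-P_J\|>\gamma_n$.
\end{enumerate}
Each of (i)--(iii) has probability at most $\varepsilon$, and (iv) has probability $o(1)$.

On the remaining event, $a\le\eta$ for the word $X^n$. The two values of $\Gamma$ agree because $Y^n=Z^n$. Therefore, for large $n$,
\[
\sigma^2_{\hat P_{V^n}}(\phi)\le\Gamma+\eta\le\sigma^2_{\hat P_{X^n}}(\phi)+4\eta\le\sigma^2_{P_J}(\phi)+5\eta\qquad(\forall\phi\in\mathcal G).
\]
Also $\|\hat P_{V^n}W-P_JW\|\le3\gamma_n$ by \eqref{eq:types}. Lemmas \ref{lem:conv} and \ref{lem:compact} give $\Lambda_n\ge I_2(P_J)-\varepsilon-o(1)$ on this event. Since $\Lambda_n\ge0$ everywhere, \eqref{eq:lip} yields
\[
\E\Lambda_n\ge\E_\delta[I_2(P_J)]-\varepsilon-3\varepsilon\log|\cX|-o(1).
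\]
As $\varepsilon$ is arbitrary, the supremum over finite decompositions is at least $\E_\delta[I_2(P_J)]$.

\emph{2) Direct Part:}~~Take any decomposition. On $\supp P_{X^n}$ define
\[
\mu_{ij}(\bx):=\frac{\alpha_iP_{X_i^n}(\bx)}{P_{X^n}(\bx)}\,P_j^n(\bx),
\]
and let $m_{ij}$ be its mass. Then $\mu_{ij}\le P_j^n$, $\sum_im_{ij}=1$ and $\sum_j\beta_j\mu_{ij}=\alpha_iP_{X_i^n}$. Let $\xi_j\in[0,1]$ be such that $\xi_J$ attains $\E_\delta[I_2(P_J)]$.

Fix $\gamma>0$ and choose $m$ with $\sum_{i>m}\alpha_i+\sum_{j>m}\beta_j\le\gamma$. By \eqref{eq:plus}, Lemma \ref{lem:replace} and Lemma \ref{lem:cover}(b), there are distributions $\lambda_{ij}$ on $\cX^n$, for $i,j\le m$, with
\[
H(\lambda_{ij})\le n(I_2(P_j)+\gamma),\qquad\|\mu_{ij}W^n-m_{ij}\lambda_{ij}W^n\|\to0 .
\]
For $i\le m$, draw $V_i^n$ from $\lambda_{ij}$ with probability $\beta_j\xi_jm_{ij}/\alpha_i$ for each $j\le m$, and let it be a fixed word otherwise. For $i>m$, let $V_i^n$ be the fixed word. Then
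\begin{align*}
\delta_n&\le1-\sum_{i,j\le m}\beta_j\xi_jm_{ij}+o(1)\le\delta+\gamma+o(1),\\
\sum_i\alpha_iH(V_i^n)&\le\log(m+1)+n\big(\E_\delta[I_2(P_J)]+\gamma\big).
\end{align*}
Letting $\gamma\downarrow0$ in Theorem \ref{th:YH} gives $\Sd(\delta|\{\bX_i\},W)\le\E_\delta[I_2(P_J)]$. \QED

\subsection{Proof of Theorem \ref{th:zero}}\label{sec:zero}

If $P$ is a point mass, then $I_2(P)=0$ and both parts are immediate. Assume that it is not.

For (a), let $\zeta_n:=\sqrt n\,\|\hat P_{X^n}-P\|$, $r_0:=0$ and $r_k:=2^{4^k}$ for $k\ge1$. Label $X^n\sim P^n$ by the parity of the index $k$ with $r_k\le\zeta_n<r_{k+1}$. The variable $\zeta_n$ converges in law to the norm of a nonzero centered Gaussian vector, which has a positive density on $(0,\infty)$. So both label probabilities have positive limits, and Remark \ref{rem:label} gives two components $\bX_1,\bX_2$. If $k\ge1$ has the parity that does not belong to component $i$, then Hoeffding's inequality gives
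\begin{align}
\limsup_{n\to\infty}\Pr\{\zeta_n>r_k\mid T=i\}\le\alpha_i^{-1}\limsup_{n\to\infty}\Pr\{\zeta_n\ge r_{k+1}\}\le\alpha_i^{-1}2^{|\cX|}e^{-r_k^8/2}. \label{eq:gap}
\end{align}

\emph{1) Converse Part:}~~In this part, let $\bX$ denote either one of these two components or the source in (b). In each case $\hat P_{X^n}\to P$ in probability and \eqref{eq:flat} holds. Let $\{V^n\}$ be $0$-admissible for $\bX$, with output $Z^n$. Fix $\phi:\cY\to[0,1]$. We claim that
\begin{align}
\Pr\{\sigma_{\hat P_{V^n}}(\phi)\ge s\}\to0\qquad(\forall s>\sigma_P(\phi)). \label{eq:claim}
\end{align}
Put $c_n=PW\phi$ in case (a) and $c_n=P^{(n)}W\phi$ in case (b). Define
\[
g(\bx):=n^{-1/2}\sum_t(W\phi(x_t)-c_n),\qquad U(\by):=n^{-1/2}\sum_t(\phi(y_t)-c_n).
\]
We have $|g(X^n)|\le\zeta_n$ in case (a) and $g(X^n)=0$ in case (b), so $g(X^n)$ is tight. Given any input word, $U-g$ is centered with variance at most one. Since $d(P_{Y^n},P_{Z^n})\to0$, it follows in turn that $U(Y^n)$, $U(Z^n)$ and $g(V^n)$ are tight.

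Suppose that \eqref{eq:claim} fails. Then there are $p>0$ and $A<\infty$ such that, along a subsequence,
\[
\Pr\{\sigma_{\hat P_{V^n}}(\phi)\ge s,\ |g(V^n)|\le A\}\ge p .
\]
Let $\bar\Phi$ be the standard Gaussian tail function. The Berry--Esseen theorem, applied given $V^n$, yields $\Pr\{U(Z^n)\ge u\}\ge p\,\bar\Phi((u+A)/s)-o(1)$ along this subsequence for each $u>0$. On the other hand, $U(Y^n)-g(X^n)$ converges in law to a centered Gaussian variable of variance $\sigma_P^2(\phi)$. Fix $s_0$ with $\sigma_P(\phi)<s_0<s$. Comparing the two outputs, we obtain, for all $u>r\ge0$,
\begin{align}
p\,\bar\Phi\Big(\frac{u+A}{s}\Big)\le\limsup_{n\to\infty}\Pr\{g(X^n)>r\}+\bar\Phi\Big(\frac{u-r}{s_0}\Big). \label{eq:tails}
\end{align}
In case (b), take $r=0$ and let $u\to\infty$. In case (a), take $r=r_k$ and $u=r_k^2$, and let $k\to\infty$ through the indices in \eqref{eq:gap}. In both cases the left-hand side of \eqref{eq:tails} is $\exp(-(1+o(1))u^2/2s^2)$ as $u\to\infty$, whereas the right-hand side is at most $\exp(-(1+o(1))u^2/2s_0^2)$. This contradiction proves \eqref{eq:claim}.

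Now apply Lemma \ref{lem:conv} to $\bX$ with a single component. By \eqref{eq:types}, \eqref{eq:claim} and Lemma \ref{lem:compact}, for every $\varepsilon>0$ we have $\Lambda_n\ge I_2(P)-\varepsilon-o(1)$ with probability tending to one. Hence
\[
\liminf_{n\to\infty}\tfrac1nH(V^n)\ge I_2(P).
\]
This gives the lower bounds on $\Sv$. It gives the fixed-length bound because a list of $N$ words has entropy at most $\log N$. It also gives the bound on $\Sd$, because a $0$-admissible pair is $0$-admissible for each component.

\emph{2) Direct Part:}~~For (a), the bound on $\Sd$ is contained in Theorem \ref{th:main}. The bound on $\Sv(0|\bX_i,W)$ follows from Lemma \ref{lem:replace} with $\mu=\alpha_iP_{X_i^n}$, together with Lemma \ref{lem:cover}(b) and \eqref{eq:plus}.

For (b), fix $P'\in\mathcal F^+(P)$. By Lemma \ref{lem:cover}(b) and \eqref{eq:plus}, it suffices to find $\nu_n$ of limiting type $P'$ with $d(P_{X^n}W^n,\nu_nW^n)\to0$.

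Assume first that $P$ has a single class in the sense of Sect.~\ref{sec:replace}, that $\supp P^{(n)}=\supp P$, and that $\|P^{(n)}-P\|=O(1/n)$. Consider input words over $\supp P$ in which each letter $x$ occurs at least $nP(x)/2$ times. Let $N$ be the vector of output letter counts, and let $e_y$ denote a unit vector. For distinct adjacent $y,y'$, the laws of $N+e_y$ and $N+e_{y'}$ are at distance $O(n^{-1/2})$. To see this, take $x\in\supp P$ with $W(y|x)W(y'|x)>0$. Condition on the set of positions with input $x$ and output in $\{y,y'\}$, and on all other outputs. What remains is a binomial variable with a fixed parameter in $(0,1)$. It has $\Omega(n)$ trials except with exponentially small probability, so its law is at distance $O(n^{-1/2})$ from its unit shift.

By connectivity, the same bound holds for all $y,y'$ in the class. Consequently, changing one input letter within $\supp P$ changes the law of the output counts by $O(n^{-1/2})$.

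Let $\mu_n$ be $P^n$ conditioned on $\{\sqrt n\,\|\hat P_{\bx}-P\|\le\varepsilon\}$. Every type in this set is reached from $P^{(n)}$ by at most $\varepsilon\sqrt n+O(1)$ letter changes. Both $\mu_nW^n$ and $P_{X^n}W^n$ are permutation invariant, so their distance equals that of the output counts. Thus
\[
\limsup_{n\to\infty}d(P_{X^n}W^n,\mu_nW^n)\le C\varepsilon,
\]
with $C$ independent of $\varepsilon$. The conditioning event has probability bounded away from zero by the central limit theorem. Lemma \ref{lem:replace} therefore gives $\limsup_n\min_\nu d(P_{X^n}W^n,\nu W^n)\le C\varepsilon$, where $\nu$ ranges over the distributions on $C_n$. Since $\varepsilon$ is arbitrary, this settles the special case.

In general, put $n':=n\min_{x\in\supp P}P^{(n)}(x)/P(x)=n-o(n)$. Regard $X^n$ as a random arrangement of a fixed multiset of letters, and mark $\lfloor n'P(x)\rfloor$ copies of each $x$. Condition on the positions and values of the $o(n)$ unmarked letters, and on the class at each marked position. The marked subwords of the different classes are then independent. The subword of class $k$ has length $nQ(\cY_k)+o(n)$, where $Q=PW$, and it falls under the special case for $P_{(k)}$. Replace each subword by one of limiting type $P'_{(k)}$, and keep the unmarked letters. The resulting input has limiting type $\sum_kQ(\cY_k)P'_{(k)}=P'$. Its output distance is at most the sum of the distances for the classes, which tends to zero. \QED

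%===========================================
\section{Channels for Which the Two Resolvabilities Coincide}

\subsection{Definitions}

We now allow arbitrary mixed sources. Define
\begin{align}
G(W):=\min_{f:\cY\to\mathbb R}\Big\{\max_x(h-Wf)(x)-\min_x(h-Wf)(x)\Big\}. \label{eq:G}
\end{align}
By linear programming duality, $G(W)=\max\{I(P)-I(P'):PW=P'W\}$. We have $G(W)=0$ if and only if
\begin{align}
Wf=h \label{eq:muroga}
\end{align}
has a solution. This is the linear system in Muroga's method for computing capacity \cite{Muroga}. It is solvable if the rows of $W$ are linearly independent. It is also solvable if all rows have the same entropy, whatever the rank.

For a general source $\bX$ with output $Y^n$, put
\begin{align}
\kappa_n(\bx):=\tfrac1nD(W^n(\cdot|\bx)\|P_{Y^n}),\qquad D_\delta(\bX,W):=\limsup_{n\to\infty}\E_\delta[\kappa_n(X^n)].
\end{align}
In particular, $D_0(\bX,W)=\limsup_n\frac1nI(X^n;Y^n)$.

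\subsection{Theorems}

\begin{theo}\label{th:general}
For every mixed source and every $\delta\in[0,1)$,
\begin{align}
D_\delta(\bX,W)-(1-\delta)G(W)\le\Sv(\delta|\bX,W)\le\Sd(\delta|\{\bX_i\},W)\le D_\delta(\bX,W).
\end{align}
\QED
\end{theo}

When \eqref{eq:muroga} is solvable, this determines both rates without any optimization over inputs. That case is a variable-length counterpart of the full-rank result of Han and Verd\'u \cite{HV-fullrank}. Combined with Theorem \ref{th:main}, it leads to the following characterization.

\begin{theo}\label{th:iff}
For a discrete memoryless channel $W$ and any fixed $\delta\in[0,1)$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Sd(\delta|\{\bX_i\},W)=\Sv(\delta|\bX,W)$ for every mixed source.
\item[(ii)] This equality holds for every finite decomposition of every memoryless source.
\item[(iii)] $I_1(P)=I_2(P)$ for every $P$.
\item[(iv)] The system $Wf=h$ has a solution. \QED
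\end{enumerate}
\end{theo}

\begin{rema}
Theorem \ref{th:general} gives $\Sd-\Sv\le(1-\delta)G(W)$. For $|\cY|=2$ this bound is the exact supremum over mixed sources. Indeed, for a given output distribution, $I$ is maximized by a $P$ carried by the two extreme rows. Every member of $\mathcal F(P)$ is then carried by extreme rows, so $I_2(P)=I(P)$. Hence $\max_P(I_2(P)-I_1(P))=G(W)$, and Theorem \ref{th:main} and \eqref{eq:SvI1} below give the claim. We have not determined the largest gap for general output alphabets. \QED
\end{rema}

\begin{rema}
Countability of the decomposition cannot be dropped. A memoryless source is a mixture of deterministic sources indexed by $\cX^\infty$, and this mixture has $\Sd=0$ even for the identity channel. Thus the extension of $\Sd=\Sv$ to general index spaces indicated in \cite[Remark 3]{YH} needs an additional hypothesis. \QED
\end{rema}

We need one more lemma. Variance bounds of this kind for $\log P_{Y^n}$ appear in \cite{PV}.

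\begin{lem}\label{lem:var}
Let $c$ be the maximum of $\sum_yp(y)\log^2p(y)$ over the distributions $p$ on $\cY$. For every input $X^n$,
\begin{align}
\E\Big[\Big(\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}-\kappa_n(X^n)\Big)^2\Big]\le\frac{4c}n .
\end{align}
\end{lem}
(\emph{Proof})~~Given $X^n$, the output letters are independent, and the normalized information density has mean $\kappa_n(X^n)$. The conditional variance of $\log W^n(Y^n|X^n)$ is at most $nc$.

Let $Y_{-t}$ be the output with coordinate $t$ deleted. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var g\le\sum_t\E(g-g_t)^2$ for a function $g$ of independent variables and any functions $g_t$ that omit variable $t$. Apply it given $X^n$, with $g=\log P_{Y^n}(Y^n)$ and $g_t=\log P_{Y_{-t}}(Y_{-t})$. Averaging over $X^n$ gives
\[
\E\Var\big(\log P_{Y^n}(Y^n)\,\big|\,X^n\big)\le\sum_t\E\big[\log^2P_{Y_t|Y_{-t}}(Y_t|Y_{-t})\big]\le nc .
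\]
The two variance bounds prove the lemma. \QED

\medskip
\noindent(\emph{Proof of Theorem \ref{th:general}})

The middle inequality is \eqref{eq:order}. Put $\bar\kappa_n:=\min\{\kappa_n(X^n),\log|\cX|\}$. Since $\kappa_n(\bx)\le-\frac1n\log P_{X^n}(\bx)$, we have $\Pr\{\kappa_n(X^n)>\log|\cX|+u\}\le e^{-nu}$ for $u\ge0$. Hence $\E[\kappa_n(X^n)-\bar\kappa_n]\le1/n$. It follows that $D_\delta(\bX,W)=\limsup_n\E_\delta[\bar\kappa_n]$ and, by Lemma \ref{lem:var},
\begin{align}
\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}-\bar\kappa_n\to0\quad\text{in probability}. \label{eq:conc}
\end{align}

\emph{1) Converse Part:}~~Write $G=G(W)$. Adding a constant to a minimizer in \eqref{eq:G}, choose $f$ with $0\le h-Wf\le G$. Let $\{V^n\}$ be $\delta$-admissible for $\bX$, and apply Lemma \ref{lem:conv} with a single component. On $E_n$, \eqref{eq:types} gives
\[
\hat P_{V^n}h\le\hat P_{V^n}Wf+G\le\hat P_{X^n}Wf+G+o(1)\le\hat P_{X^n}h+G+o(1).
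\]
Also $\hat P_{X^n}h+\frac1n\log W^n(Y^n|X^n)\to0$ in probability. By \eqref{eq:self} and \eqref{eq:conc}, we get $\Lambda_n\ge\bar\kappa_n-G-o(1)$ on events $E_n'$ with $\liminf_n\Pr E_n'\ge1-\delta$. Let $\xi$ be the indicator of $E'_n$ multiplied by $\min\{1,(1-\delta)/\Pr E_n'\}$. Then $\E\xi\to1-\delta$, and \eqref{eq:lip} yields
\[
\tfrac1nH(V^n)\ge\E[\xi\Lambda_n]\ge\E_\delta[\bar\kappa_n]-(1-\delta)G-o(1).
\]
Taking the limit superior proves the first inequality.

\emph{2) Direct Part:}~~We slice the spectrum as in \cite{YH-general}. Fix $\gamma>0$, and let $\xi(X^n)$ attain $\E_\delta[\bar\kappa_n]$. Using independent randomness, set $L=\lceil\bar\kappa_n/\gamma\rceil$ with probability $\xi(X^n)$, and $L=*$ otherwise. The number of values of $L$ is bounded in $n$.

For each pair $(i,l)$ of positive probability with $l\ne*$, apply Lemma \ref{lem:cover}(a) to the law of $X^n$ given $T=i$ and $L=l$, with
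\[
Q_n=P_{Y^n},\qquad\tau=e^{n\gamma(l+1)},\qquad N=\lceil e^{n\gamma(l+2)}\rceil .
\]
To generate $V_i^n$, draw $L$ from its law given $T=i$ and then draw a word from the corresponding list. Use a fixed word if $L=*$. Then
\begin{align*}
\sum_i\alpha_iH(V_i^n)&\le n\big(\E_\delta[\bar\kappa_n]+3\gamma\big)+O(1),\\
\delta_n&\le\delta+\Pr\Big\{\frac1n\log\frac{W^n(Y^n|X^n)}{P_{Y^n}(Y^n)}>\bar\kappa_n+\gamma\Big\}+e^{-n\gamma/2}.
\end{align*}
By \eqref{eq:conc}, these inputs are $\delta$-admissible. Letting $\gamma\downarrow0$ proves the last inequality. \QED

\medskip
\noindent(\emph{Proof of Theorem \ref{th:iff}})

Theorem \ref{th:general} gives (iv)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial.

Let $\bX$ be the memoryless source $P$. The rate $\Sv$ depends only on the output. Applying Theorem \ref{th:general} to the memoryless source that attains \eqref{eq:I1}, we recover the known bound
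\begin{align}
\Sv(\delta|\bX,W)\le(1-\delta)I_1(P). \label{eq:SvI1}
\end{align}
Under (ii), Theorem \ref{th:main} then gives $I_2(P)\le I_1(P)$. This proves (ii)$\Rightarrow$(iii).

Finally, assume (iii). By linear programming duality,
\begin{align}
h^*(P):=\max\{P'h:P'W=PW\}=\min\{PWf:Wf\ge h\}. \label{eq:dual}
\end{align}
The polyhedron $\{Wf:Wf\ge h\}\subseteq\mathbb R^{\cX}$ contains no line. So the minimum is attained at one of its distinct vertices $Wf_1,\dots,Wf_r$. In particular $h^*$ is continuous. Let $\mathcal P_k$ be the set of strictly positive $P$ with $h^*(P)=PWf_k$.

These sets are pairwise disjoint. To see this, suppose that $P\in\mathcal P_k\cap\mathcal P_l$ with $k\ne l$. By (iii), some $P'\in\mathcal F(P)$ attains the maximum in \eqref{eq:dual}. Complementary slackness gives $Wf_k=h=Wf_l$ on $\supp P'$. For $\phi=f_k-f_l$ we then have
\[
P'[(W\phi)^2]=0<P[(W\phi)^2],
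\]
which contradicts \eqref{eq:feas}.

The sets $\mathcal P_k$ are relatively closed and cover the connected set of strictly positive distributions. Hence one of them is the whole set. By continuity, there is a single $f$ with $Wf\ge h$ and $h^*(P)=PWf$ for all $P$.

Suppose that $W(\cdot|x)$ is an extreme point of the convex hull of the rows. Every $P'$ with $P'W=W(\cdot|x)$ is then carried by letters with this same row. Taking $P$ to be the point mass at $x$ gives $Wf(x)=h(x)$. Any other row $W(\cdot|x)$ is a convex combination of extreme rows, so concavity of entropy gives $h(x)\ge Wf(x)$. Together with $Wf\ge h$, this proves (iv). \QED

\begin{thebibliography}{20}
{\small
\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press, 2013.

\bibitem{DMN}
A.~De, E.~Mossel, and J.~Neeman, ``Non interactive simulation of correlated distributions is decidable,'' \emph{Proc.\ ACM--SIAM Symp.\ on Discrete Algorithms}, 2018.

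\bibitem{GK}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl.\ Control Inf.\ Theory}, vol.~2, pp.~149--162, 1973.

\bibitem{GKS}
B.~Ghazi, P.~Kamath, and M.~Sudan, ``Decidability of non-interactive simulation of joint distributions,'' \emph{Proc.\ IEEE Symp.\ on Foundations of Computer Science}, 2016.

\bibitem{HV}
T.~S.~Han and S.~Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~39, no.~3, pp.~752--772, 1993.

\bibitem{HV-fullrank}
T.~S.~Han and S.~Verd\'u, ``Spectrum invariancy under output approximation for full-rank discrete memoryless channels,'' \emph{Problemy Peredachi Informatsii}, vol.~29, no.~2, pp.~9--27, 1993.

\bibitem{Hayashi}
M.~Hayashi, ``General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~52, no.~4, pp.~1562--1575, 2006.

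\bibitem{MP}
A.~Makur and Y.~Polyanskiy, ``Comparison of channels: Criteria for domination by a symmetric channel,'' \emph{arXiv:1609.06877}.

\bibitem{Mossel}
E.~Mossel, ``Gaussian bounds for noise correlation of functions,'' \emph{Geom.\ Funct.\ Anal.}, vol.~19, pp.~1713--1756, 2010.

\bibitem{MOO}
E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz, ``Noise stability of functions with low influences: Invariance and optimality,'' \emph{Ann.\ of Math.}, vol.~171, pp.~295--341, 2010.

\bibitem{Muroga}
S.~Muroga, ``On the capacity of a discrete channel.~I,'' \emph{J.\ Phys.\ Soc.\ Japan}, vol.~8, pp.~484--494, 1953.

\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{PV}
Y.~Polyanskiy and S.~Verd\'u, ``Empirical distribution of good channel codes with nonvanishing error probability,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~60, no.~1, pp.~5--21, 2014.

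\bibitem{WH}
S.~Watanabe and M.~Hayashi, ``Strong converse and second-order asymptotics of channel resolvability,'' \emph{arXiv:1404.5507}, 2014.

\bibitem{Wit}
H.~S.~Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J.\ Appl.\ Math.}, vol.~28, no.~1, pp.~100--113, 1975.

\bibitem{Yagi}
H.~Yagi, ``Channel resolvability theorems for general sources and channels,'' \emph{arXiv:1701.08362}, 2017.

\bibitem{YH-general}
H.~Yagi and T.~S.~Han, ``Variable-length resolvability for general sources and channels,'' \emph{arXiv:1701.08712}, 2017.

\bibitem{YH-DMC}
H.~Yagi and T.~S.~Han, ``Variable-length channel resolvability for discrete memoryless sources and channels,'' \emph{Proc.\ IEEE Int.\ Symp.\ on Inf.\ Theory}, 2018.

\bibitem{YH}
H.~Yagi and T.~S.~Han, ``Variable-length resolvability for mixed sources and its application to variable-length source coding,'' \emph{arXiv:1801.04439}, 2018.
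}
\end{thebibliography}
\end{document}
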